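# Base-Guarded Query Answering with Transitive Closure, without Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Amarilli, Benedikt, Bourhis and Vanden Boom proved that entailment of unions of conjunctive queries under guarded negation constraints stays in 2EXPTIME when some relations are the transitive closures of others, provided that the closure relations are not used as guards. Entailment here is over all models, finite or infinite. We give a short, self-contained proof of this theorem that uses no bisimulations, tree decompositions or automata. It rests on one observation: if two sets of facts satisfy the same small conjunctive queries at a shared fact, then gluing them there gives neither of them a new answer to such a query. The proof also yields the known coNP bound in data complexity. A direct reduction then gives both bounds for linear orders, when the constraints and the query are base-covered.

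## 1 Introduction

In *query answering* (QA) we are given a finite set of facts, some constraints and a query. We must decide whether the query holds in every extension of the facts that obeys the constraints. A standard way to make this decidable is *guardedness*. The guarded negation fragment (GNF) of Bárány, ten Cate and Segoufin [2015] lets a formula be negated only next to an atom containing its free variables. It can express frontier-guarded existential rules, unions of conjunctive queries (UCQs), and negations of Boolean UCQs.

GNF cannot say that a relation is transitive, or that it is the transitive closure of another. Amarilli, Benedikt, Bourhis and Vanden Boom [2016; 2018] impose such requirements on a set of *distinguished* relations, and allow only the other, *base*, relations as guards. Their main theorem places QA with transitive closure for this logic, BaseGNF, in 2EXPTIME. In particular, it settles a question of Baget *et al.* [2015] on frontier-one rules.

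Their proof unravels a countermodel using a bisimulation game and encodes the result as a labelled tree. It then compiles the constraints into a two-way alternating parity automaton, moving back and forth between two-way and one-way automata. Both this compilation and the final emptiness test depend on Vardi [1998].

Related bounds are known for *satisfiability*. Benedikt *et al.* [2016] decide a fixpoint logic that extends GNF and expresses transitive closure. Jung *et al.* [2018] prove a 2EXPTIME bound for unary negation with regular path expressions. Figueira *et al.* [2026] prove one for GNF with a guarded transitive closure operator, which provides a second route to the theorem. These arguments also go through tree-like models and tree automata.

On the *QA* side, Baget *et al.* [2026] answer conjunctive regular path queries under guarded existential rules by analysing the chase. Their constraints contain neither disjunction nor path atoms, so their results do not cover BaseGNF.

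Our contribution is an elementary proof of the theorem of Amarilli *et al.* in full, with equality and unbounded arity. It invokes no earlier theorem. We define the *type* of a fact as the set of small conjunctive queries that its arguments satisfy. We then build a countermodel by gluing on one finite piece at a time, always at a fact whose type is the same on both sides. Two points make this work.

- *Gluing changes no type.* A path may cross between the two sides many times, but only at arguments of the shared fact. Cutting it there costs no new quantified variable. So we only ever compare two finite sets, and never follow a query match through a tree.
- *A fact $R^+(a,b)$ is itself a place to glue.* The piece glued there supplies the first edge of an $R$-path and leaves the rest as another $R^+$-fact. A rank on types ensures that the path ends.

The ingredients have precedents. The normal form is Scott-style renaming of subformulas, as used for GNF by Bárány *et al.* [2015]. The algorithm is type elimination with eventualities, due to Pratt [1979]. Bárány, ten Cate and Otto [2012] bound the data complexity of GNF by attaching a model of the right type to each input fact, and Amarilli *et al.* extend that idea to transitive closure. Cutting path atoms where they cross an interface is familiar from work on path queries, such as Jung *et al.* [2018]. In description logics, Gogacz *et al.* [2018] combine type elimination with gluing. Gogacz *et al.* [2020] use types made of query fragments with transitive atoms, within an automata-based procedure. What we add is a choice of types and pieces for which one gluing lemma suffices for the combined complexity bound.

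Finally, we treat distinguished relations that are *linear orders*, for base-covered constraints and queries. Like Amarilli *et al.*, we extend a partial order that is already total on guarded pairs. However, we obtain that partial order from the result on transitivity, which removes their second unravelling and their analysis of cycles.

Table 1 lists the bounds that we reprove. All of them are due to Amarilli *et al.*

| Distinguished relations | Constraints | Boolean queries | Combined | Data |
|---|---|---|---|---|
| transitive closures | BaseGNF | UCQs | 2EXPTIME | coNP |
| transitive | BaseGNF | UCQs | 2EXPTIME | coNP |
| strict linear orders | BaseCovGNF | base-covered UCQs | 2EXPTIME | coNP |

*Table 1: Upper bounds proved here, for entailment over possibly infinite sets of facts.*

## 2 Preliminaries

We use the setting of Amarilli *et al.* A finite relational signature $\sigma=\sigma_{\mathcal B}\sqcup\sigma_{\mathcal D}$ consists of *base* relations of any arity and binary *distinguished* relations. A *fact* has the form $S(\vec c)$, and $\mathsf{elems}(A)$ denotes the elements occurring in a set of facts $A$. Formulas are first-order, with equality and without constants. When they are evaluated in $A$, variables range over $\mathsf{elems}(A)$. The number of symbols in $\varphi$ is $|\varphi|$.

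A *conjunctive query* (CQ) is an existentially quantified conjunction of atoms, possibly including equalities. A *match* of a CQ is an assignment to its variables that makes all its atoms true. A *UCQ* is a disjunction of CQs.

A formula is *positive* if it is built from atoms, $\top$ and $\bot$ using $\wedge$, $\vee$ and $\exists$. Positive formulas remain true when facts are added. If a positive formula $\theta(\vec a)$ holds in $A$, then it holds in a subset of at most $|\theta|$ facts, which we call a *witness*. Indeed, we keep one fact for each relational atom used, and one fact containing the value of each variable.

**Problems considered.** The input consists of $\sigma$ (with arities in unary), a finite set of facts $\mathcal F_0$, a sentence $\Sigma$ and a Boolean UCQ $Q$. A *countermodel* is a possibly infinite set of facts $M\supseteq\mathcal F_0$ satisfying $\Sigma\wedge\neg Q$.

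- $\mathsf{QAtc}(\mathcal F_0,\Sigma,Q)$ holds if no countermodel is *tc-correct*. Here each distinguished relation $R^+$ is paired with a binary base relation $R$, and $M$ is tc-correct if each $R^+$ is the transitive closure of $R$ in $M$.
- $\mathsf{QAtr}(\mathcal F_0,\Sigma,Q)$ holds if there is no countermodel in which all distinguished relations are transitive.
- $\mathsf{QAlin}(\mathcal F_0,\Sigma,Q)$ holds if there is no countermodel $M$ in which all distinguished relations are strict linear orders on $\mathsf{elems}(M)$.

For *data complexity*, only $\mathcal F_0$ varies.

**Guarded logics.** A *base guard* is a base atom, an equality, or $\top$. The logic BaseGNF extends positive formulas with *guarded negations* $\alpha\wedge\neg\chi$, where $\chi$ is in BaseGNF and $\alpha$ is a base guard containing all free variables of $\chi$. The guard $\top$, which we do not write, lets us negate sentences.

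A *base frontier-guarded rule* (BaseFGTGD) is a sentence $\forall\vec x\,(\gamma\to\exists\vec y\,\rho)$. Here $\gamma$ and $\rho$ are conjunctions of atoms, and some base guard $\alpha$ in $\gamma$ contains all their shared variables. It can be written in BaseGNF as $\neg\exists\vec x\,(\gamma\wedge(\alpha\wedge\neg\exists\vec y\,\rho))$. Frontier-one rules are included, using the guard $x=x$.

A BaseGNF sentence is in BaseCovGNF if each distinguished atom under an odd number of negations is conjoined with a base guard containing its variables. A Boolean UCQ $Q$ is *base-covered* if $\neg Q$ is in BaseCovGNF.

**Closure.** In the setting of $\mathsf{QAtc}$, the *closure* $A^+$ adds $R^+(a,b)$ to $A$ whenever $A$ has a nonempty path from $a$ to $b$ made of $R$-facts and $R^+$-facts. It adds no elements and no base facts. If $M$ is tc-correct, then $M^+=M$.

**Example.** Let $\mathcal F_0=\{U(a),R^+(a,b),V(b)\}$, let $\Sigma$ be $\forall xy\,(U(x)\wedge R(x,y)\to U(y))$, and let $Q$ be $\exists x\,(U(x)\wedge V(x))$. Then $\mathsf{QAtc}$ holds, because $U$ spreads along a finite $R$-path from $a$ to $b$. A procedure that added $R(a,c_1),R^+(c_1,b),R(c_1,c_2),R^+(c_2,b),\dots$ forever would never see a match of $Q$. Our ranks exclude this.

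## 3 Upper bounds for transitivity

We begin with the main theorem.

**Theorem 1** (Amarilli *et al.* [2016]). *For finite sets of facts $\mathcal F_0$, BaseGNF sentences $\Sigma$ and Boolean UCQs $Q$, the problem $\mathsf{QAtc}(\mathcal F_0,\Sigma,Q)$ is in 2EXPTIME. This includes the case where $\Sigma$ is a conjunction of BaseFGTGDs.*

The sentence $\varphi=\Sigma\wedge\neg Q$ is in BaseGNF, so we must decide whether a BaseGNF sentence has a tc-correct model containing $\mathcal F_0$. This section gives the steps, and the appendices prove them.

**Normal form.** A *rule* is a sentence $\forall\vec x\,(\alpha\to\theta)$, where $\alpha$ is a base guard with variables $\vec x$ and $\theta$ is positive. By naming the guarded negations, we separate what must exist from what is forbidden.

**Proposition 1.** *From a BaseGNF sentence $\varphi$ over $\sigma$ we can compute in polynomial time a set of rules $\Delta$ and a positive sentence $\beta$ with the following property. Their signature extends $\sigma$ by base relations, including a nullary relation $\mathsf{Init}$. For every set $\mathcal F_0$ of $\sigma$-facts, $\varphi$ has a tc-correct model containing $\mathcal F_0$ iff $\Delta\wedge\neg\beta$ has a tc-correct model containing $\mathcal F_1:=\mathcal F_0\cup\{\mathsf{Init}\}$.*

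The fact $\mathsf{Init}$ only serves to make $\mathcal F_1$ nonempty. Fix $\Delta$ and $\beta$, and call a set of facts $A$ *safe* if $A^+\not\models\beta$. Let $n\ge2$ be the least number that bounds $|\Delta|+|\beta|$, the number of relations, and their arities.

**Types.** A CQ $q(x_1,\dots,x_m)$ with $m\le n$ is *small* if its quantified variables are among $y_1,\dots,y_n$ and it has at most $n$ base atoms. It may contain any set of distinguished atoms and equalities, and it need not use all its variables. By distributivity, $\beta$ is equivalent to a disjunction of small Boolean CQs.

The *type* of a fact $F=S(\vec c)$ in a set $A\ni F$ is
$$\mathsf{tp}(A,F)=\big(S,\ \{q\text{ small}: A^+\models q(\vec c)\}\big).$$
More generally, a type is any pair of a relation $S$ and a set of small CQs $q(x_1,\dots,x_m)$, where $m$ is the arity of $S$. The following lemma is the heart of the proof.

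**Lemma 1** (Gluing). *Let $A$ and $B$ be sets of facts that share a fact $F$ and have no common elements other than its arguments. Suppose that $\mathsf{tp}(A,F)=\mathsf{tp}(B,F)$. Then every fact of $A$ has the same type in $A\cup B$ as in $A$, and likewise for $B$. If $A$ is safe, so is $A\cup B$.*

We also need to know that few facts suffice to realize a type. Let $w$ be one plus the total size of all small CQs.

**Lemma 2** (Trimming). *Let $M$ be tc-correct and let $K\subseteq M$ be finite. There is a set $A$ with $K\subseteq A\subseteq M$ and $|A|\le w|K|$ in which every fact of $K$ has the same type as in $M$.*

**Tiles.** We say that a set of facts $H$ *serves* a fact $F$ in the following cases.

- $F$ is a base fact, and $H\cup\{F\}\models\theta(\vec a)$ for every rule $\forall\vec x\,(\alpha\to\theta)$ of $\Delta$ and every $\vec a$ with $\{F\}\models\alpha(\vec a)$.
- $F=R^+(a,b)$ and $H=\{R(a,b)\}$.
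- $F=R^+(a,b)$ and $H=\{R(a,c),R^+(c,b)\}$ for some $c$. In this case only, we call $R^+(c,b)$ the *remainder*.

A *tile* is a triple $(B,F,H)$ where $B$ is a set of at most $w(n^2+1)$ facts, $H\cup\{F\}\subseteq B$, and $H$ serves $F$. The *type of the tile* is $\mathsf{tp}(B,F)$. Its *needs* are the types $\mathsf{tp}(B,G)$ for $G\in H$. The other facts of $B$ are there only to determine these types, and will not have to be served.

For a set of types $T$, we generate a set $\Gamma(T)$ by starting from $\emptyset$ and repeating the following step for as long as it adds something:

> Add the type of a tile if all its needs are in $T$ and the type of its remainder, if it has one, has already been added.

The operator $\Gamma$ is monotone. Iterating it from the set of all types therefore gives a decreasing sequence, which ends in a set $T^*=\Gamma(T^*)$. By induction along this sequence, $T^*$ contains every $T$ with $T\subseteq\Gamma(T)$.

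**Proposition 2.** *Let $\mathcal F_1$ be a nonempty finite set of facts. Then $\Delta\wedge\neg\beta$ has a tc-correct model containing $\mathcal F_1$ iff there is a safe set $A_0\supseteq\mathcal F_1$ with $|A_0|\le w|\mathcal F_1|$ such that $\mathsf{tp}(A_0,F)\in T^*$ for all $F\in\mathcal F_1$.*

One direction cuts tiles out of a model by Lemma 2. The other glues tiles onto $A_0$ by Lemma 1. What remains is counting.

**Lemma 3.** *We have $w\le2^{\mathrm{poly}(n)}$. For a set of at most $L$ facts, where $L\ge1$, safety and the types of all its facts can be computed in time $(nL)^{\mathrm{poly}(n)}$. The set $T^*$ can be computed in time $2^{2^{\mathrm{poly}(n)}}$.*

*Proof of Theorem 1.* Apply Proposition 1 to $\Sigma\wedge\neg Q$, compute $T^*$, and try every candidate $A_0$ in Proposition 2. Put $L=w|\mathcal F_1|$. Up to renaming the elements outside $\mathcal F_1$, a candidate is described by $O(nL\log(nL))$ bits, which is exponential in the input size. So there are doubly exponentially many candidates, and Lemma 3 bounds the cost of checking each. ∎

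**Consequences for $\mathsf{QAtr}$.** As Amarilli *et al.* observe, $\mathsf{QAtr}$ reduces to $\mathsf{QAtc}$ by pairing each distinguished relation with a fresh base relation. A transitive countermodel becomes tc-correct when each distinguished relation is copied into its partner. Conversely, deleting the partners from a tc-correct countermodel leaves a transitive one. Neither operation changes the set of elements.

**Corollary 1.** *$\mathsf{QAtr}$ is in 2EXPTIME for BaseGNF constraints and Boolean UCQs.*

**Data complexity.** The same characterization gives the data complexity bound.

**Theorem 2.** *For a fixed signature, BaseGNF sentence and Boolean UCQ, both $\mathsf{QAtc}$ and $\mathsf{QAtr}$ are in coNP.*

*Proof.* Now $n$, $w$ and $T^*$ are constants. The set $A_0$ of Proposition 2 is a certificate of non-entailment with linearly many facts, and Lemma 3 checks it in polynomial time. The reduction from $\mathsf{QAtr}$ leaves $\mathcal F_0$ unchanged. ∎

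## 4 Upper bounds for linear orders

For linear orders, Amarilli *et al.* show that QA is undecidable without the coveredness assumptions. We recover their bounds under those assumptions.

**Theorem 3** (Amarilli *et al.* [2016]). *For BaseCovGNF constraints and base-covered Boolean UCQs, $\mathsf{QAlin}$ is in 2EXPTIME, and in coNP in data complexity.*

Let $\Lambda$ be the conjunction of the sentences
$$\neg\exists x\,(x<x)\qquad\text{and}\qquad\neg\exists\vec x\,\big(S(\vec x)\wedge\neg(x_i=x_j\vee x_i<x_j\vee x_j<x_i)\big).$$
We include the first for every distinguished relation $<$. We include the second for every such $<$, every base relation $S$, and all positions $i,j$ of $S$. The sentence $\Lambda$ is in BaseGNF, has polynomial size, and depends only on $\sigma$. Theorem 3 therefore follows from Corollary 1, Theorem 2 and the following reduction.

**Proposition 3.** *If $\Sigma$ is in BaseCovGNF and $Q$ is a base-covered Boolean UCQ, then $\mathsf{QAlin}(\mathcal F_0,\Sigma,Q)$ iff $\mathsf{QAtr}(\mathcal F_0,\Sigma\wedge\Lambda,Q)$.*

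Its proof uses one outside result: every strict partial order on a set is contained in a strict linear order on that set [Szpilrajn, 1930].

## 5 Conclusion

The 2EXPTIME and coNP bounds for BaseGNF with transitive closure follow from a gluing lemma and type elimination. The bounds for transitive relations, and for linear orders in the base-covered case, follow by short reductions.

We have not revisited the lower bounds and undecidability results of Amarilli *et al.*, nor their polynomial data complexity bound for $\mathsf{QAtr}$ with base-covered rules and queries. We make no claim about the richer logic of Figueira *et al.* [2026]. Our countermodels are in general infinite, so the argument does not address entailment over finite models.

## A Normal form (Proof of Proposition 1)

For each guarded negation $\nu=\alpha\wedge\neg\chi$ in $\varphi$, introduce a fresh base relation $N_\nu(\vec x)$, where $\vec x$ lists the variables of $\alpha$. For a subformula $\psi$ of $\varphi$, let $\psi^\circ$ be the positive formula obtained by replacing each outermost guarded negation $\nu$ with $\alpha\wedge N_\nu(\vec x)$. Let $\mathsf{dom}(x)$ be the positive formula saying that $x$ occurs at some position of some $\sigma$-fact.

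The set $\Delta$ consists of the universal closures of
$$\top\to\varphi^\circ,\qquad x=x\to\mathsf{dom}(x),\qquad \alpha\to N_\nu(\vec x)\vee\chi^\circ\quad\text{for each }\nu=\alpha\wedge\neg\chi.$$
The forbidden sentence is
$$\beta=\bigvee_{\nu=\alpha\wedge\neg\chi}\exists\vec x\,\big(N_\nu(\vec x)\wedge\chi^\circ\big).$$
Both are computable in polynomial time.

Given a model of $\varphi$, add $\mathsf{Init}$ and interpret each $N_\nu$ by the tuples satisfying $\nu$. Then every $\psi^\circ$ agrees with $\psi$, so $\Delta\wedge\neg\beta$ holds.

Conversely, in a model of $\Delta\wedge\neg\beta$, the formulas $N_\nu(\vec x)$ and $\neg\chi^\circ$ agree on all tuples satisfying $\alpha$. By induction on subformulas, every $\psi^\circ$ agrees with $\psi$, so $\varphi$ holds by the first rule. By the second rule, deleting the facts outside $\sigma$ removes no element, so $\varphi$ still holds afterwards.

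Both transformations leave the $\sigma$-facts unchanged. They therefore preserve tc-correctness and the inclusion of $\mathcal F_0$. ∎

## B Gluing and trimming (Proof of Lemmas 1 and 2)

**Gluing.** Write $F=S(\vec c)$, and let $C$ be the set of entries of $\vec c$. We prove the following, for every small CQ $q$ and every tuple $\vec a$ over $\mathsf{elems}(A)$:
$$(A\cup B)^+\models q(\vec a)\quad\Longrightarrow\quad A^+\models q(\vec a).$$
The converse holds because $q$ is positive. This gives the claim about types in $A$, and the claim for $B$ is symmetric. The case where $\vec a$ is empty gives the claim about safety.

Let $h$ be a match of $q(\vec a)$ in $(A\cup B)^+$, and let $Y$ be the set of its values outside $\mathsf{elems}(A)$. Only quantified variables can take such values, so $|Y|\le n$. Put $D=\mathsf{elems}(A)\cup Y$. All values of $h$ lie in $D$, and
$$D\cap\mathsf{elems}(B)=C\cup Y.\tag{1}$$
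Let $P\subseteq B^+$ consist of:

- those images under $h$ of base atoms of $q$ that lie in $B$;
- all distinguished facts of $B^+$ with both arguments in $C\cup Y$.

By (1), the elements of $P$ lie in $C\cup Y$. Read $P$ as a CQ $p(\vec x)$: each element of $C$ becomes the free variable for one of its positions in $\vec c$, and each element of $Y$ becomes a quantified variable. Then $p$ is small and $B^+\models p(\vec c)$. Since the two types of $F$ are equal, $A^+\models p(\vec c)$. Hence there is a map $g:D\to\mathsf{elems}(A)$ that fixes $\mathsf{elems}(A)$ pointwise and satisfies $g(P)\subseteq A^+$.

We check that $g\circ h$ is a match of $q(\vec a)$ in $A^+$. It sends the free variables to $\vec a$ and satisfies the equalities. The image under $h$ of a base atom lies in $A$ or in $P$, and $g$ sends both sets into $A^+$.

It remains to consider the image $R^+(u,v)$ under $h$ of a distinguished atom. There is a nonempty path from $u$ to $v$ made of $R$-facts and $R^+$-facts of $A\cup B$. Assign each step to a side, $A$ or $B$, that contains it, and cut the path wherever the side changes. The cut points lie in $C$, so each piece has its endpoints $s,t$ in $D$.

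- If the piece is in $A$, then $R^+(s,t)\in A^+$, and $g$ fixes $s$ and $t$.
- If the piece is in $B$, then $s,t\in C\cup Y$ by (1), so $R^+(s,t)\in P$.

In both cases $R^+(g(s),g(t))\in A^+$. Since $R^+$ is transitive in $A^+$, we obtain $R^+(g(u),g(v))\in A^+$. ∎

**Trimming.** Recall that $M^+=M$. Form $A$ from $K$ by adding, for each $S(\vec c)\in K$ and each small $q$ with $M\models q(\vec c)$, a witness for $q(\vec c)$ in $M$. Then $|A|\le w|K|$. The witnesses ensure that no query is lost from the type of a fact of $K$. No query is gained, because $A^+\subseteq M$. ∎

## C Models and tiles (Proof of Proposition 2)

**From a model to tiles.** Let $M\supseteq\mathcal F_1$ be a tc-correct model of $\Delta\wedge\neg\beta$, and let $T$ be the set of types of its facts. We show that $T\subseteq\Gamma(T)$.

Every $F\in M$ is served by some $H\subseteq M$ with $|H|\le n^2$:

- If $F$ is a base fact, each guard is satisfied in $\{F\}$ by at most $n$ tuples. For each rule and each such tuple, put into $H$ a witness in $M$ for the head of the rule. This uses at most $n|\Delta|$ facts.
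- If $F=R^+(a,b)$, take a shortest nonempty $R$-path from $a$ to $b$ in $M$. If its length is one, let $H=\{R(a,b)\}$. Otherwise let $H=\{R(a,c),R^+(c,b)\}$, where $c$ is the second element of the path.

Applying Lemma 2 to $H\cup\{F\}$ gives a tile $(B,F,H)$ in which these facts have the same types as in $M$. In particular, its needs are in $T$. If it has no remainder, then $\mathsf{tp}(M,F)\in\Gamma(T)$ at once. If it has one, the remainder has a shorter $R$-path than $F$, and the same conclusion follows by induction on the length of a shortest path.

Thus $T\subseteq\Gamma(T)$, and so $T\subseteq T^*$. Lemma 2 applied to $\mathcal F_1$ now gives the required $A_0$. It is safe because $A_0^+\subseteq M$.

**From tiles to a model.** Generate $\Gamma(T^*)=T^*$ one type at a time. For $t\in T^*$, let the *rank* of $t$ be the step at which it is added, and let $\tau_t$ be the tile used at that step. The needs of $\tau_t$ are in $T^*$. If $\tau_t$ has a remainder, its type has smaller rank than $t$.

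Starting from the given $A_0$ and from $K_0=\mathcal F_1$, we build increasing sequences of finite sets $K_i\subseteq A_i$ with this invariant:

> $A_i$ is safe, and $\mathsf{tp}(A_i,F)\in T^*$ for every $F\in K_i$.

At step $i$, we treat an oldest untreated fact $F\in K_i$, and we stop if there is none. Let $t=\mathsf{tp}(A_i,F)$. A type records the relation of a fact and the equalities between its arguments. We can therefore rename the elements of $\tau_t$ injectively to get a tile $(B,F,H)$ whose elements outside $F$ are fresh. Put
$$A_{i+1}=A_i\cup B,\qquad K_{i+1}=K_i\cup H.$$
By Lemma 1, $A_{i+1}$ is safe, the facts of $A_i$ keep their types, and the facts of $H$ have the same types in $A_{i+1}$ as in $B$. So the invariant is preserved. Moreover, each fact has a single type throughout the construction, even if several tiles contribute it.

Let $K=\bigcup_iK_i$. Every fact of $K$ is eventually treated, so it is served by a subset of $K$. We claim that $M=K^+$, which contains $\mathcal F_1$, is the required model.

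*$M$ is tc-correct.* It suffices to find a nonempty $R$-path from $a$ to $b$ in $K$ for each $R^+(a,b)\in K$. We use induction on the rank of its type. When this fact was treated, either $R(a,b)$ was put into $K$, or $R(a,c)$ and $R^+(c,b)$ were. In the second case the type of $R^+(c,b)$ has smaller rank, so the induction hypothesis completes the path.

*$M$ satisfies $\Delta$.* Suppose that $M\models\alpha(\vec a)$ for a rule $\forall\vec x\,(\alpha\to\theta)$. Then $\{F\}\models\alpha(\vec a)$ for some base fact $F\in M$. This is clear if $\alpha$ is a base atom. If $\alpha$ is an equality or $\top$, we use that $M$ is nonempty and tc-correct: it contains a base fact, and each of its elements occurs in one. Since closure adds no base facts, $F\in K$. So $F$ is served by a subset of $K$, and $M\models\theta(\vec a)$ because $\theta$ is positive.

*$M$ satisfies $\neg\beta$.* A witness for $\beta$ in $K^+$ is finite, so it would lie in $K_i^+\subseteq A_i^+$ for some $i$. But $A_i$ is safe. ∎

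## D Running time (Proof of Lemma 3)

Over the variables $x_1,\dots,x_n,y_1,\dots,y_n$ there are at most $n(2n)^n$ base atoms, and a small CQ contains at most $n$ of them. There are at most $(n+1)(2n)^2$ distinguished atoms and equalities, and a small CQ contains an arbitrary subset of them. So there are $2^{\mathrm{poly}(n)}$ small CQs, each of polynomial size. Hence $w\le2^{\mathrm{poly}(n)}$, and there are $2^{2^{\mathrm{poly}(n)}}$ types.

A set of at most $L$ facts has at most $nL$ elements. Its closure is computed by graph reachability. We evaluate $\beta$, the small CQs and the heads of rules by trying all assignments. This determines safety, types, and whether a given subset serves a given fact, in time $(nL)^{\mathrm{poly}(n)}$.

For $L=w(n^2+1)$, a tile is described up to renaming by $O(nL\log(nL))\le2^{\mathrm{poly}(n)}$ bits. We can thus list all tiles, with their types and needs, in doubly exponential time. We compute $\Gamma(T)$ by passes through this list, where each pass but the last adds a type. Each iteration of $\Gamma$ but the last removes a type. The total time is polynomial in the number of types and the length of the list, so it is $2^{2^{\mathrm{poly}(n)}}$. ∎

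## E Reduction of $\mathsf{QAlin}$ to $\mathsf{QAtr}$ (Proof of Proposition 3)

Strict linear orders are transitive and satisfy $\Lambda$. So a countermodel for $\mathsf{QAlin}(\mathcal F_0,\Sigma,Q)$ is also one for $\mathsf{QAtr}(\mathcal F_0,\Sigma\wedge\Lambda,Q)$.

Conversely, let $M\supseteq\mathcal F_0$ satisfy $\Sigma\wedge\Lambda\wedge\neg Q$, with all distinguished relations transitive. By $\Lambda$, each of them is a strict partial order. Extend each to a strict linear order on $\mathsf{elems}(M)$, and call the result $M'$. It has the same elements and the same base facts as $M$.

If $a=b$, then $a<b$ is false in both $M$ and $M'$. If $a\ne b$ occur together in a base fact, then $M$ already orders them by $\Lambda$, and $M'$ orders them the same way. Consequently, for any base guard $\alpha$ containing $x$ and $y$, the formula $\alpha\wedge x<y$ has the same satisfying assignments in $M$ and $M'$.

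The sentence $\Sigma\wedge\neg Q$ is in BaseCovGNF. By duplicating guards, we may assume that each distinguished atom under an odd number of negations occurs in a subformula $\alpha\wedge x<y$ of this kind. In passing from $M$ to $M'$, these subformulas keep their truth values, as do base atoms and equalities. Every other distinguished atom is under an even number of negations and can only change from false to true. Hence $M'\models\Sigma\wedge\neg Q$, so $M'$ is a countermodel for $\mathsf{QAlin}(\mathcal F_0,\Sigma,Q)$. ∎
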